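\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{example}{\bfseries Example}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\f}{\bm{f}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}

\title{\LARGE \bf
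A Short Proof of the Exact Hybrid Zonotope Reachability Formula for Linear Systems with ReLU Network Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time linear system under a feedforward ReLU controller maps hybrid zonotopes to hybrid zonotopes, and Zhang and Xu gave an explicit formula for the image. This paper gives a short, self-contained proof of that formula, with the same matrices, for every hybrid zonotope input and every such network. When the binary factors are coded by $0$ and $1$, splitting a neuron produces two copies of the factor vector, one of which vanishes. Their sum recovers the previous factor vector, so the state and the control remain affine functions on one common set, and the formula is read off by substitution. No identity for unions, intersections or products of hybrid zonotopes is assumed. The same argument also recovers the known representation whose size is linear in the number of neurons.
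\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks now serve as controllers in vehicles and robots, where an unsafe trajectory has to be ruled out before deployment. Reachable sets give such guarantees. To compute them exactly one must handle the nonlinearity of the network and also keep each control value attached to the state that produced it.

Outer bounds on the reachable sets of these \emph{neural feedback systems} have been obtained by semidefinite programming \cite{hu} and by linear programming \cite{everett}. Exact methods based on star sets \cite{tran} and constrained zonotopes \cite{zx22} return lists of convex pieces. The \emph{hybrid zonotope} of Bird et al.\ \cite{bird} stores a finite union of polytopes in a single object. For linear plants and feedforward neural networks (FNNs) with ReLU activations, Zhang and Xu \cite[Theorem 1]{zx} expressed the one-step image of any hybrid zonotope in this form. Their proof invokes the intersection and union identities of \cite{bird,union} and then checks two inclusions by partitioning the factors of the network output.

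Ortiz et al.\ \cite{ortiz} and Zhang, Zhang and Xu \cite{zzx} later found exact representations of linear size; see \cite{rnn} for a recent version. These works represent the graph of one ReLU in the plane, take Cartesian products, permute coordinates, and attach the layers and the input set by generalized intersections. They lead to different matrices and do not prove the formula of \cite{zx}.

This paper (i) proves that formula from one elementary lemma, which says that adding the two copies created at a neuron maps the new factor set onto the old one, and (ii) derives the linear-size representation by the same argument, with three scalar equations per unstable neuron in place of the graph operations.

The ingredients have earlier sources. Writing a variable as a sum of copies, one for each alternative of a disjunction, is due to Balas \cite{balas}. Hybrid zonotopes with $0$--$1$ factors appear in \cite{robbins}, and \cite{glunt} uses them to build a different union in the manner of Balas. Keeping the state and the control on shared factors is used in \cite{tran,zx22,ortiz}. What is added here is the observation that recoding \emph{only the binary} factors puts the union of \cite{union} itself in Balas's form, after which the formula of \cite{zx} is a substitution. For operands without binary factors, this form of the union is already visible in \cite[Lemma 5]{zx}.

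\section{Preliminaries \& Problem Statement}\label{sec:pre}

\subsection{Hybrid Zonotopes}

\begin{definition}\label{def:hz}
\cite{bird} The hybrid zonotope $HZ\langle\cc,\G^c,\G^b,$ $\A^c,\A^b,\bb\rangle$ is the set of \emph{outputs} $\cc+\G^c\bxi^c+\G^b\bxi^b$ whose \emph{factors} $\bxi^c\in[-1,1]^{n_g}$, $\bxi^b\in\{-1,1\}^{n_b}$ satisfy the $n_c$ constraints $\A^c\bxi^c+\A^b\bxi^b=\bb$.
\end{definition}

We use the coordinates $\bth=(\bxi^c,\tfrac12(\one+\bxi^b))$ and put
\begin{align*}
\bar\cc&=\cc-\G^b\one, & \bar\G&=[\G^c\;\;2\G^b],\\
\bar\bb&=\bb+\A^b\one, & \bar\A&=[\A^c\;\;2\A^b].
\end{align*}
A tuple as in Definition \ref{def:hz} then gives a \emph{pair} $(\Fc,\y)$,
\begin{align*}
\Fc&=\{\bth\in[-1,1]^{n_g}\times\{0,1\}^{n_b}\mid\bar\A\bth=\bar\bb\},\\
\y(\bth)&=\bar\cc+\bar\G\bth,
\end{align*}
and the set it represents is $\y(\Fc)$. We write $\y[i]$ for the $i$-th coordinate of $\y$ and $\G[i,:]$ for the $i$-th row of $\G$.

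The statement of the theorem involves three operations from \cite{bird,union}. We write out their block matrices, displayed in \cite[Lemmas 2 and 3]{zx}, as equations. They serve only as \emph{definitions of new tuples}; nothing is assumed about the sets that these tuples represent.

\emph{Affine map.} The tuple $\W\Zc+\mathbf v$ has the factors and constraints of $\Zc$ and the output $\W\y+\mathbf v$.

\emph{Cut.} The tuple $\mathrm{cut}_i^\pm(\Zc)$ is obtained by appending a continuous factor $\eta$ with zero generator and the constraint
\begin{equation}\label{eq:cut}
\pm\y(\bth)[i]=d_\pm(1+\eta)/2,
\end{equation}
where $d_\pm=\pm\cc[i]+\|\G^c[i,:]\|_1+\|\G^b[i,:]\|_1$.

\emph{Union.} The tuple $\mathrm{union}(\Zc_+,\Zc_-)$ has continuous factors $(\bxi^c_+,\bxi^c_-,\bm s)$ and binary factors $(\bxi^b_+,\bxi^b_-,\sigma)$, where subscripts refer to the operands. With $\lambda_\pm=(1\pm\sigma)/2$, its output is
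\[
\textstyle\sum_\pm\big(\G^c_\pm\bxi^c_\pm+\G^b_\pm\bxi^b_\pm+\lambda_\pm\cc_\pm+\lambda_\mp\G^b_\pm\one\big).
\]
Its constraints are
\[
\A^c_\pm\bxi^c_\pm+\A^b_\pm\bxi^b_\pm=\lambda_\pm\bb_\pm-\lambda_\mp\A^b_\pm\one,
\]
together with equations that set the slack vector $\bm s$ equal to the list of entries of $\lambda_\mp\one-\bth_\pm$ and $\lambda_\mp\one+\bth_\pm$. There are thus two slacks for each factor of each operand.

Since $\lambda_\mp=1-\lambda_\pm$, the output of the union, its first constraints, and the bound $\|\bm s\|_\infty\le1$ read, respectively,
\begin{equation}\label{eq:union}
\begin{gathered}
\textstyle\sum_\pm(\lambda_\pm\bar\cc_\pm+\bar\G_\pm\bth_\pm),\\
\bar\A_\pm\bth_\pm=\lambda_\pm\bar\bb_\pm,\qquad\|\bth_\pm\|_\infty\le\lambda_\pm.
\end{gathered}
\end{equation}
In words, each operand has its constants multiplied by $\lambda_\pm$ and its factors bounded by $\lambda_\pm$, and the outputs are added.

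\subsection{Problem Statement}

Let $A_d\in\mathbb R^{n\times n}$ and $B_d\in\mathbb R^{n\times m}$. We study the system
\begin{equation}\label{eq:sys}
\x(t+1)=\f_{cl}(\x(t))\triangleq A_d\x(t)+B_d\pi(\x(t)).
\end{equation}
The controller $\pi:\mathbb R^n\to\mathbb R^m$ is an FNN: a composition of hidden layers $\y\mapsto\max\{\zero,\W\y+\mathbf v\}$ followed by one affine layer. Depth, widths, weights and biases are arbitrary.

\begin{problem}\label{prob}
For a hybrid zonotope $\Zc_h\subset\mathbb R^n$, express $\f_{cl}(\Zc_h)$ exactly as a hybrid zonotope.
\end{problem}

\section{Exact Reachability Analysis}\label{sec:reach}

We first examine one neuron and then solve Problem \ref{prob}.

\subsection{Output Analysis of the FNN}

Let $\E_i$ be the matrix that sets coordinate $i$ to zero, and let $\mathrm{ReLU}_i$ replace coordinate $i$ by its positive part. Algorithm \ref{alg} applies the procedure of \cite[Algorithm 1]{zx} to each layer. We call its union step a \emph{split}, and the corresponding neuron \emph{unstable}. If the input is empty, then $lb_i=+\infty$ and no split occurs.

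\begin{algorithm}
\caption{The output tuple of \cite{zx}}\label{alg}
\KwIn{a tuple $\Zc_h$ and an FNN $\pi$}
$\Rc\leftarrow\Zc_h$\;
\ForEach{hidden layer $(\W,\mathbf v)$, in order}{
 $\Rc\leftarrow\W\Rc+\mathbf v$\;
 $lb,up\leftarrow$ coordinatewise inf and sup of $\Rc$\;
 \ForEach{$i$ with $lb_i<0$}{
  \eIf{$up_i\le0$}{$\Rc\leftarrow\E_i\Rc$\;}
  {$\Rc\leftarrow\mathrm{union}(\mathrm{cut}_i^+(\Rc),\E_i\,\mathrm{cut}_i^-(\Rc))$\;}
 }
}
\KwRet $\W\Rc+\mathbf v$, where $(\W,\mathbf v)$ is the last layer\;
\end{algorithm}

Let a split turn $(\Fc,\y)$ into $(\Fc',\y')$. The factors of each operand consist of a copy $\bth_\pm$ of $\bth$ and a scalar $\eta_\pm$. Put $\y_\pm=\lambda_\pm\bar\cc+\bar\G\bth_\pm$. By \eqref{eq:cut} and \eqref{eq:union}, the new output is $\y'=\y_++\E_i\y_-$, and with the slacks eliminated the constraints are
\begin{equation}\label{eq:split}
\begin{gathered}
\bar\A\bth_\pm=\lambda_\pm\bar\bb,\qquad\|(\bth_\pm,\eta_\pm)\|_\infty\le\lambda_\pm,\\
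\pm\y_\pm[i]=d_\pm(\lambda_\pm+\eta_\pm)/2.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sum}
Suppose that $\y[i]$ takes both positive and negative values on $\Fc$. Let $\rho$ be the linear map that sends the new factor vector to $\bth_++\bth_-$. Then
\begin{equation}\label{eq:key}
\rho(\Fc')=\Fc,\qquad\y'=\mathrm{ReLU}_i\circ\y\circ\rho\ \text{ on }\Fc'.
\end{equation}
\end{lemma}

\begin{proof}
One of $\lambda_+,\lambda_-$ is $0$ and the other is $1$. For the sign with $\lambda_\pm=0$, \eqref{eq:split} holds exactly when $(\bth_\pm,\eta_\pm)=\zero$, and then $\y_\pm=\zero$. Hence the value $\bth$ of $\rho$ is the other copy. For the sign with $\lambda_\pm=1$, \eqref{eq:split} says that $\bth\in\Fc$ and that \eqref{eq:cut} holds. By its definition $d_\pm$ bounds $\pm\y[i]$ from above on $\Fc$, so $d_\pm>0$, and \eqref{eq:cut} has a solution $\eta\in[-1,1]$ exactly when $\pm\y(\bth)[i]\ge0$. Every $\bth\in\Fc$ satisfies this for some sign, so $\rho(\Fc')=\Fc$. The output is $\y(\bth)$ for the sign $+$ and $\E_i\y(\bth)$ for the sign $-$, which in both cases is $\mathrm{ReLU}_i(\y(\bth))$.
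\end{proof}

\subsection{Exact Reachable Set of the Closed Loop}

For matrices $\G_1,\G_2$ with $n$ rows and $p_1,p_2$ columns, one pass of \cite[Algorithm 2]{zx} is the update
\begin{equation}\label{eq:update}
\begin{aligned}
\G_1&\leftarrow[\G_1\;\;\zero_{n\times1}\;\;\G_1\;\;\zero_{n\times1}\;\;\zero_{n\times4(p_1+p_2+1)}],\\
\G_2&\leftarrow[\G_2\;\;\G_2\;\;\zero_{n\times1}].
\end{aligned}
\end{equation}
The following statement is \cite[Theorem 1]{zx}.\footnote{The loop in \cite[Algorithm 2]{zx} has its test at the end. For $k=0$ it must be skipped, since otherwise the matrix sizes in the formula do not agree.}

\begin{theorem}\label{thm:main}
Let $\Zc_h=HZ\langle\cc,\G^c,\G^b,\A^c,\A^b,\bb\rangle\subset\mathbb R^n$ have $n_b$ binary factors. Let Algorithm \ref{alg} return $HZ\langle\cc_\pi,\G^c_\pi,\G^b_\pi,\A^c_\pi,\A^b_\pi,\bb_\pi\rangle$, with $n_b^\pi$ binary factors. Put $r=(n_b^\pi+1)/(n_b+1)$, and let $(\G_1,\G_2)$ result from $(\G^c,\G^b)$ by $k=\log_2r$ updates \eqref{eq:update}. Then system \eqref{eq:sys} satisfies
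\[
\f_{cl}(\Zc_h)=HZ\langle\cc_{cl},\G^c_{cl},\G^b_{cl},\A^c_\pi,\A^b_\pi,\bb_\pi\rangle,
\]
where
\begin{gather*}
\cc_{cl}=A_d\big(\cc+(r-1)\G^b\one\big)+B_d\cc_\pi,\\
\G^c_{cl}=A_d\G_1+B_d\G^c_\pi,\quad\G^b_{cl}=A_d\G_2+B_d\G^b_\pi.
\end{gather*}
\end{theorem}

\begin{proof}
Alongside the current pair $(\Fc,\y)$ of Algorithm \ref{alg}, keep a second affine map $\x$. Start with $\x=\y$, and replace $\x$ by $\x\circ\rho$ at each split. If $\varphi$ denotes the part of the network processed so far, then at every stage
\begin{equation}\label{eq:inv}
\x(\Fc)=\Zc_h,\qquad\y=\varphi\circ\x\ \text{ on }\Fc.
\end{equation}
Indeed, this holds initially and is preserved by affine maps. Rectifying one coordinate does not change the range of another, so $lb_i$ and $up_i$ are still exact when neuron $i$ is reached. On the current set $\mathrm{ReLU}_i$ is the identity if $lb_i\ge0$ and is $\E_i$ if $up_i\le0$; otherwise \eqref{eq:key} applies. At termination $\varphi=\pi$, so
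\begin{equation}\label{eq:image}
\f_{cl}(\Zc_h)=\f_{cl}(\x(\Fc))=(A_d\x+B_d\y)(\Fc).
\end{equation}

It remains to write down $\x$. Initially
\begin{equation}\label{eq:x}
\x=\cc-\G^b\one+[\G_1\;\;2\G_2]\,\bth
\end{equation}
with $(\G_1,\G_2)=(\G^c,\G^b)$. Substituting $\bth=\bth_++\bth_-$ keeps the constant, repeats the columns for the two copies, and gives zero columns to $\eta_\pm$, $\bm s$ and $\sigma$. This is the update \eqref{eq:update}. Each split doubles $p_2+1$ and doubles $\G_2\one$. So there are $k$ splits, and at the end $\G_2\one=r\G^b\one$. Thus \eqref{eq:x} becomes
\[
\x=\cc+(r-1)\G^b\one+\G_1\bxi^c+\G_2\bxi^b .
\]
Inserting this and $\y=\cc_\pi+\G^c_\pi\bxi^c+\G^b_\pi\bxi^b$ in \eqref{eq:image} gives the formula.
\end{proof}

The image is again a hybrid zonotope, so the theorem can be iterated to give the exact reachable set at any finite time. Note that \eqref{eq:inv} also proves that Algorithm \ref{alg} returns $\pi(\Zc_h)$; this was not assumed.

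\begin{remark}\label{rem:first}
The proof in \cite{zx} takes the leading block of the output factors to be a factor vector of the state. This can fail once a split selects its negative branch, because the leading copy is then fixed at $\bth_+=\zero$ (see Example \ref{ex}). The sum of the copies is correct on every branch, so the proof above never has to locate the active copy. The term $(r-1)\G^b\one$ comes only from the return to $\pm1$ factors: in \eqref{eq:x} the constant never changes.
\end{remark}

\section{Complexity Reduction}\label{sec:red}

The tuple in Theorem \ref{thm:main} has $2^k(n_b+1)-1$ binary factors. However, the derivation of \eqref{eq:image} uses nothing about a split except \eqref{eq:key}, so a smaller step may replace it. We take the standard mixed-integer encoding of a ReLU; see \cite{fischetti}.

At an unstable neuron $i$, append one binary factor $\delta\in\{0,1\}$ and four continuous factors $\zeta_j\in[-1,1]$. With $a_j=(1+\zeta_j)/2\in[0,1]$, impose
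\begin{equation}\label{eq:small}
\begin{gathered}
a_1+a_2=\delta,\qquad a_3+a_4=1-\delta,\\
\y(\bth)[i]=up_i\,a_1+lb_i\,a_3,
\end{gathered}
\end{equation}
and replace coordinate $i$ of the output by $up_i\,a_1$.

\begin{proposition}\label{prop:linear}
Suppose that Algorithm \ref{alg} uses this step in place of the split at each of its $k$ unstable neurons. Then the formula of Theorem \ref{thm:main} holds with $r$ replaced by $1$, $\G_1=[\G^c\;\;\zero_{n\times4k}]$ and $\G_2=[\G^b\;\;\zero_{n\times k}]$. The resulting tuple has $n_g+4k$ continuous factors, $n_b+k$ binary factors and $n_c+3k$ constraints.
\end{proposition}

\begin{proof}
If $\delta=1$, then $a_3=a_4=0$, \eqref{eq:small} is solvable exactly when $\y(\bth)[i]\in[0,up_i]$, and the output is unchanged. If $\delta=0$, then $a_1=a_2=0$, \eqref{eq:small} is solvable exactly when $\y(\bth)[i]\in[lb_i,0]$, and coordinate $i$ becomes $0$. So \eqref{eq:key} holds for the map $\rho$ that drops the five new factors, and \eqref{eq:image} follows as before. Composing $\x$ with this $\rho$ only appends zero columns.
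\end{proof}

\begin{remark}
The cost of four continuous factors, one binary factor and three constraints per neuron is known \cite{ortiz,rnn}. Proposition \ref{prop:linear} obtains it without forming graph sets, Cartesian products or generalized intersections.
\end{remark}

\section{Example}\label{sec:ex}

The following scalar instance can be checked by hand.

\begin{example}\label{ex}
Take $A_d=B_d=1$, $\pi(x)=\max\{0,x\}$ and $\Zc_h=HZ\langle0,1,2,\emptyset,\emptyset,\emptyset\rangle=[-3,-1]\cup[1,3]$. There is one split, so $r=2$, and the two maps in the proof of Theorem \ref{thm:main} are
\begin{align*}
x&=2+\xi^c_++\xi^c_-+2\xi^b_++2\xi^b_-,\\
y&=1+\xi^c_++2\xi^b_+-\sigma.
\end{align*}
For $\sigma=1$ the constraints force $(\xi^c_-,\xi^b_-)=(0,-1)$ and $\xi^b_+=1$, so $x+y=4+2\xi^c_+$. For $\sigma=-1$ they force $(\xi^c_+,\xi^b_+)=(0,-1)$ and $\xi^b_-=-1$, so $x+y=-2+\xi^c_-$. The image is $[2,6]\cup[-3,-1]=\f_{cl}(\Zc_h)$. On the second branch the leading copy alone always gives the point $-2$, whereas the state ranges over $[-3,-1]$.
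\end{example}

\section{Conclusion}\label{sec:concl}

For linear plants with feedforward ReLU controllers, the exact reachability formula of Zhang and Xu follows from one fact: with binary factors coded by $0$ and $1$, the factor vector before a split is the sum of its two copies after it. This keeps the state affine in the factors of the control, and it accounts for both the repeated generator blocks and the shift of the center. Replacing the sum by a coordinate projection gives the known linear-size representation.

\end{document}
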